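# The Cost of Communication Delays for Emergent Behavior: A Sharp Error Bound for Contractive Blended Dynamics under Constant Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeong, Lee, and Shim proved that heterogeneous agents with contractive blended dynamics follow a slowed-down version of that dynamics under constant communication delays, provided that the speed $\varepsilon$ of the agents is small enough. Their threshold and error constant depend on the delay bound $d$ in an unspecified way. We determine this dependence on every fixed strongly connected graph. The asymptotic error is at most a constant multiple of
$$\varepsilon+\omega(\varepsilon(1+d))\min\{1,\varepsilon(1+d)^2\}$$
whenever this quantity is below a fixed threshold. Here $\omega$ measures the variation of the vector fields in time, and neither constant depends on $d$. A matching worst-case lower bound holds. For vector fields that are Lipschitz in time, a speed of order $1/(1+d)$ is sufficient and in general necessary, and strong coupling has a delay margin that does not shrink as the gain grows. We also identify the contractive blended dynamics under bounded time-varying delays, with constants that may be exponential in $d$. Finally, for autonomous agents with constant delays, we treat exponentially stable limit cycles, where the optimal speed threshold has order $(1+d)^{-2}$.

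## I. Introduction

A network of dissimilar agents can behave, as a whole, in a way that none of its members does. Under strong diffusive coupling, this behavior is described by the *blended dynamics*, whose vector field is an average of those of the agents [2]–[4]. Since real links have latency, it matters how much delay this description can withstand.

Consider the network
$$\dot x_i(t)=\varepsilon f_i(\varepsilon t,x_i(t))+\sum_{j=1}^N a_{ij}\big(x_j(t-d_{ij})-x_i(t)\big),\qquad i=1,\dots,N,\tag{1}$$
with states $x_i\in\mathbb R^n$, weights $a_{ij}\ge0$, and delays $d_{ij}\in[0,d]$. Let $p$ be the left null vector of the graph Laplacian whose entries sum to one. For constant delays, the blended dynamics is
$$\dot s=\frac{\varepsilon}{1+A}\bar f(\varepsilon t,s),\qquad \bar f:=\sum_i p_if_i,\qquad A:=\sum_{i,j}p_ia_{ij}d_{ij}.\tag{2}$$
Jeong, Lee, and Shim [1] derived (2) and proved that
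$$\limsup_{t\to\infty}\|x_i(t)-s(t)\|\le\beta_0(d)\,\varepsilon\qquad\text{for }\varepsilon\le\varepsilon^*(d).\tag{3}$$
They assume that the graph is strongly connected and balanced, the $f_i$ are Lipschitz in time, $\bar f$ is contractive, and the initial histories lie in a given compact set.

The functions $\beta_0(d)$ and $\varepsilon^*(d)$ are not quantified in [1], so (3) does not say how slow the agents must be. In terms of a coupling gain $k=1/\varepsilon$, it covers only physical delays of size $O(1/k)$. Time-varying delays and limit cycles are left there as future work.

This paper makes four contributions.

- For constant delays and contractive $\bar f$, we prove an error bound with constants independent of $d$ (Theorem 1). It implies (3) and needs no continuity in time.
- We show that this bound is optimal in the worst case, up to a constant factor, on every strongly connected graph (Theorem 2).
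- For vector fields that are Lipschitz in time, we deduce a delay margin independent of $k$, and accuracy $O(1/k)$ for physical delays up to order $k^{-2/3}$ (Corollary 1).
- We extend the description to bounded time-varying delays (Theorem 3) and, for constant delays, to exponentially stable limit cycles (Theorem 4).

Several earlier results are related. Linear consensus tolerates bounded transmission delays [5], [6], and its delay-dependent consensus value is known [7], [8]; the average $z$ used below is the corresponding conserved quantity. Delay-independent step sizes for decentralized gradient descent are obtained in [9] when each local cost is convex. Here the agents may be unstable and time-varying. Exact agreement of linear agents on periodic trajectories is fragile under small delays [10], which is consistent with the approximate statements below. That long delays act like diffusion in a space-like variable is well known [11], and Lemma 5 is an analogue of the large-diffusion theorem of [12]. The proofs adapt three classical tools: correctors from averaging and homogenization [13], Halanay's inequality [14], and Bernstein's method for gradient estimates [15].

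*Notation:* The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We write $\mathbf 1$ for the vector of ones, $w_+:=\max\{w,0\}$, and $\iota:=\sqrt{-1}$. An $N\times N$ matrix acts on tuples of vectors by $(Gv)_i=\sum_jG_{ij}v_j$, and $\bar v:=\sum_ip_iv_i$. Throughout,
$$\ell:=1+d .$$

## II. Intuition on the Cost of Delays

### A. Problem Setup

Let $N\ge2$ and $a_{ii}=0$, and put $d_{ij}=0$ whenever $a_{ij}=0$. Delays are either constants or measurable functions of $t$ with values in $[0,d]$. A solution has *history in $K$* if each $x_i$ is continuous on $[-d,0]$ with values in $K$. Solutions are understood in the sense of Carathéodory, and differential relations hold almost everywhere.

**Assumption 1.** Each $f_i(\tau,x)$ is measurable in $\tau$. For every $R>0$ there is $B_R$ such that
$$\|f_i(\tau,x)\|\le B_R,\qquad \|f_i(\tau,x)-f_i(\tau,y)\|\le B_R\|x-y\|$$
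for all $i$, all $\tau\ge0$, and $\|x\|,\|y\|\le R$.

The variation in time is measured by
$$\omega_R(h):=\sup\{\|f_i(\tau,x)-f_i(\tau',x)\|:\ |\tau-\tau'|\le h,\ \|x\|\le R,\ 1\le i\le N\}.$$
This function is nondecreasing and at most $2B_R$. It need not vanish as $h\to0$. We call the agents *Lipschitz in time* if $\sup_{h>0}\omega_R(h)/h<\infty$ for each $R$.

**Assumption 2.** The graph of $[a_{ij}]$ is strongly connected.

Let $(Lv)_i:=\sum_ja_{ij}(v_i-v_j)$, $D_i:=\sum_ja_{ij}$, $D:=\max_iD_i$, and $\underline D:=\min_iD_i$. Under Assumption 2, the vector $p$ is positive, and $G:=(L+\mathbf 1p^\top)^{-1}$ exists and satisfies
$$LG=GL=I-\mathbf 1p^\top.\tag{4}$$

### B. The Clock and the Mixing Time

Define
$$\Delta_{ij}u(t):=u_j(t-d_{ij})-u_i(t),\qquad(\mathcal Lu)_i:=\dot u_i-\sum_ja_{ij}\Delta_{ij}u .$$
Then (1) reads $(\mathcal Lx)_i=\varepsilon f_i(\varepsilon t,x_i)$. Two properties of $\mathcal L$ matter. The first is how fast a constant input moves the network.

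**Definition 1.** Let $\Gamma\ge1$. A measurable function $m:[-d,\infty)\to[0,\Gamma/\ell]$ with $\int_0^\infty m=\infty$ is a *clock rate with lag $\Gamma$* if there are continuous $b_i:[-d,\infty)\to[-\Gamma,\Gamma]$, locally absolutely continuous on $[0,\infty)$, such that
$$\theta_i(t):=\int_0^tm(r)\,dr+b_i(t)\quad\text{satisfies}\quad|(\mathcal L\theta)_i-1|\le\Gamma\varepsilon\quad\text{for }t\ge0 .$$
The clock rate is *exact* if $\mathcal L\theta=\mathbf 1$.

For constant delays, $1/(1+A)$ is an exact clock rate (Lemma 2). This explains the factor in (2).

The second property is how fast the network forgets a pattern within one delay window. Heuristically, each hop delays a value by about $\ell$ but smears it only over a time of order one. Smearing over a whole window therefore takes about $\ell^2$ hops. The part of the input that varies within a window has size $\varepsilon\omega_R(\varepsilon\ell)$. It can accumulate over these hops unless contraction, which acts in about $1/\varepsilon$ hops, removes it first. Static heterogeneity adds an error of order $\varepsilon$. This suggests the total error
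$$\delta:=\varepsilon+\omega_R(\varepsilon\ell)\min\{1,\varepsilon\ell^2\}.\tag{5}$$
The proofs do not rely on this heuristic.

## III. Main Result

**Assumption 3.** There are $\gamma>0$ and a symmetric positive definite $H$ such that, for all $\tau\ge0$ and $x,y\in\mathbb R^n$,
$$(x-y)^\top H\big(\bar f(\tau,x)-\bar f(\tau,y)\big)\le-\tfrac\gamma2(x-y)^\top H(x-y).$$

This is the integrated form of the contraction assumption in [1]. By the *data* we mean the weighted graph, $H$, $\gamma$, the bounds $B_R$, and the compact set $K$ of initial values. The data include neither $\varepsilon$ nor the delays.

**Theorem 1.** Under Assumptions 1–3, for each compact $K\subset\mathbb R^n$ there are $R,\beta,\delta^*>0$, depending only on the data, with the following property. Let $\varepsilon>0$ and $d\ge0$ be such that $\delta$ in (5) is at most $\delta^*$. Then, for all constant delays in $[0,d]$, each solution of (1) with history in $K$ exists for all $t\ge0$ and satisfies
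$$\limsup_{t\to\infty}\|x_i(t)-s(t)\|\le\beta\delta,\qquad i=1,\dots,N,$$
for every solution $s$ of (2).

Since $\delta\le(1+2B_R\ell^2)\varepsilon$, Theorem 1 gives (3) even for vector fields that are only measurable in time. More regularity gives better constants:

| Dependence of $f_i$ on time | Threshold $\varepsilon^*(d)$ | Constant $\beta_0(d)$ |
|---|---|---|
| measurable | $c/(1+d)^2$ | $C(1+d)^2$ |
| Lipschitz | $c/(1+d)$ | $C(1+d)$ |
| none | $c$ | $C$ |

Here $c$ and $C$ are independent of $d$. The next theorem shows that (5) cannot be improved, and neither can the order of the threshold in the Lipschitz case.

**Theorem 2.** Fix a graph satisfying Assumption 2.

(a) There is $c>0$ with the following property. Let $\varpi:[0,\infty)\to[0,1]$ be concave and nondecreasing, let $\varepsilon\in(0,1]$, and let $d\ge0$. Then there are constant delays in $[0,d]$ and smooth scalar agents $f_i(\tau,x)=-x+u_i(\tau)$, with $|u_i|\le1$ and $\omega_R\le\varpi$, such that all solutions of (1) and (2) satisfy
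$$\max_i\limsup_{t\to\infty}|x_i(t)-s(t)|\ge c\big(\varepsilon+\varpi(\varepsilon\ell)\min\{1,\varepsilon\ell^2\}\big).$$

(b) There are fixed linear scalar agents, Lipschitz in time and with $\bar f(\tau,x)=-x$, such that for every sufficiently small $\varepsilon$ some constant delays in $[0,2\pi/\varepsilon]$ make the solution of (1) with history $x_i\equiv1$ unbounded.

All agents in part (a) share $H=1$, $\gamma=2$, and $B_R=R+1$. Hence Theorem 1 applies to them with one constant $\beta$, and the two bounds match.

We next consider the strong-coupling model and its blended dynamics:
$$\dot x_i=f_i(t,x_i)+k\sum_ja_{ij}\big(x_j(t-\tilde d_{ij})-x_i(t)\big),\qquad \dot s=\frac{\bar f(t,s)}{1+k\sum_{i,j}p_ia_{ij}\tilde d_{ij}} .\tag{6}$$

**Corollary 1.** Let Assumptions 1–3 hold, let the agents be Lipschitz in time, and let $K$ be compact. There are $k^*,d^*,\beta>0$ such that, for all $k\ge k^*$, all $\tilde d\in[0,d^*]$, and all constant delays $\tilde d_{ij}\in[0,\tilde d]$, the solutions of (6) with agent histories in $K$ satisfy
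$$\limsup_{t\to\infty}\|x_i(t)-s(t)\|\le\beta\Big(\frac1k+\min\{\tilde d,\;k\tilde d^{\,3}\}\Big).$$

*Proof.* Rescaling time turns (6) into (1) and (2) with $\varepsilon=1/k$ and $d=k\tilde d$. For $\varepsilon\le1$,
$$\delta\le C\big(\varepsilon+\min\{\varepsilon\ell,\varepsilon^2\ell^3\}\big)\le 5C\big(\varepsilon+\min\{\varepsilon d,\varepsilon^2d^3\}\big).$$
This is at most $\delta^*$ when $1/k$ and $\tilde d$ are small. Apply Theorem 1. ∎

Thus one delay margin $d^*$ serves all large gains, whereas [1, Cor. 1] requires $\tilde d=O(1/k)$. The worst-case error has order $1/k$ up to $\tilde d\approx k^{-2/3}$, then order $k\tilde d^{\,3}$ up to $\tilde d\approx k^{-1/2}$, and then order $\tilde d$. For a fixed small delay, raising the gain keeps the error small, although the error need not tend to zero.

For time-varying delays, a clock rate replaces the factor $1/(1+A)$.

**Theorem 3.** Let Assumptions 1–3 hold, let $K$ be compact, and let the delays be measurable functions with values in $[0,d]$.

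(a) There is an exact clock rate, determined by the graph and the delays alone, with lag $\Gamma\le e^{c\ell}$. The constant $c$ depends only on the graph.

(b) There are $R,\beta,\zeta^*>0$, depending only on the data, with the following property. If $m$ is a clock rate with lag $\Gamma$ and
$$\zeta:=\Gamma\big(\Gamma\varepsilon+\omega_R(\varepsilon\ell)\big)\le\zeta^*,$$
then each solution of (1) with history in $K$ exists for all $t\ge0$ and satisfies $\limsup_{t\to\infty}\|x_i(t)-s(t)\|\le\beta\zeta$ for all $i$ and every solution of
$$\dot s=\varepsilon\,m(t)\,\bar f(\varepsilon t,s).\tag{7}$$

In particular, for agents that are Lipschitz in time, (3) holds for all measurable delays in $[0,d]$, with (7) in place of (2). We do not claim that the constants in Theorem 3 are optimal.

Finally, we drop contraction. For constant delays, define
$$z(t):=\frac1{1+A}\sum_ip_i\Big(x_i(t)+\sum_ja_{ij}\int_{t-d_{ij}}^tx_j(r)\,dr\Big).\tag{8}$$

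**Theorem 4.** Let Assumption 2 hold and let the $f_i$ be autonomous and $C^2$. Suppose that $\xi'=\bar f(\xi)$ has a nonconstant periodic solution $\xi$ whose orbit $\mathcal C$ is locally exponentially stable. Let $K$ be compact, and let $K_0$ be a compact subset of the basin of $\mathcal C$. There are $c,\beta>0$ such that the following holds whenever $\varepsilon\ell^2\le c$. For all constant delays in $[0,d]$, each solution of (1) with history in $K$ and $z(0)\in K_0$ exists for all $t\ge0$. It has a $C^1$ phase $\varphi$, defined for large $t$, such that for all $i$
$$\limsup_{t\to\infty}\|x_i(t)-\xi(\varphi(t))\|\le\beta\varepsilon,\qquad\limsup_{t\to\infty}\Big|\frac{1+A}{\varepsilon}\dot\varphi(t)-1\Big|\le\beta\varepsilon .$$

So the delays divide the collective frequency by $1+A$, up to a relative error $\beta\varepsilon$ with $\beta$ independent of $d$. This gives, for model (1), a frequency reduction of the kind observed in [16] and raised as a question in [1]. Section IV-C shows that the order $\ell^{-2}$ of the threshold is optimal.

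## IV. Examples

The first two examples prove Theorem 2. They use identity (9) and Lemma 1 from Section V.

### A. Resonant Inputs: Proof of Theorem 2(a)

For agents $f_i=-x+u_i(\tau)$, the difference $e$ of two solutions of (1) satisfies $\mathcal Le=-\varepsilon e$. By (9) and Lemma 1(b), $e\to0$. Solutions of (2) also approach each other. It therefore suffices to examine one solution of each equation.

First fix $v\in\mathbb R^N\setminus\{0\}$ with $\bar v=0$ and $|v_i|+|(Lv)_i|\le1$. Take $u\equiv Lv+\varepsilon v$. Then $x\equiv\varepsilon v$ and $s\equiv0$ are solutions, so the error is $c'\varepsilon$ with $c':=\max_i|v_i|$. This settles the case $d<1$, where $\varepsilon\ell^2\le4\varepsilon$.

Now let $d\ge1$ and $\nu:=2\pi/d\le4\pi/\ell$. Write $D_i+\varepsilon+\iota\nu=Z_ie^{\iota\phi_i}$ with $Z_i>0$ and $\phi_i\in(0,\pi/2)$. Choose $d_{ij}:=(2\pi-\phi_i)/\nu\in[3d/4,d]$ on every link, and set
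$$\rho:=\frac{\varpi(\varepsilon\ell)}{4\pi}\Big(1+\frac{\nu^2}{2\varepsilon\underline D}\Big)^{-1},\qquad u_i(\tau):=\frac{\rho(Z_i-D_i)}{\varepsilon}\cos\Big(\frac{\nu\tau}\varepsilon+\phi_i\Big).$$
Since $e^{-\iota\nu d_{ij}}=e^{\iota\phi_i}$, the functions $x_i(t)=\rho\cos\nu t$ solve (1).

The bound $0<Z_i-D_i\le\varepsilon+\nu^2/(2\underline D)$ gives $|u_i|\le\varpi(\varepsilon\ell)/(4\pi)$. Hence, by concavity and monotonicity of $\varpi$,
$$\omega_R(h)\le\varpi(\varepsilon\ell)\min\{1,h/(\varepsilon\ell)\}\le\varpi(h).$$
Since $A\ge3\underline Dd/4$, the periodic solution of (2) has amplitude at most $\varepsilon/((1+A)\nu)\le\varepsilon/\underline D$.

The worse of the two examples therefore has error at least $\max\{c'\varepsilon,\rho-\varepsilon/\underline D\}\ge c''(\varepsilon+\rho)$. Finally, $\rho\ge c'''\varpi(\varepsilon\ell)\min\{1,\varepsilon\ell^2\}$. All these constants depend only on the graph. ∎

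### B. Resonant Gains: Proof of Theorem 2(b)

Let $\phi_i:=2\pi i/N$ and
$$f_i(\tau,x):=c_i(\tau)x,\qquad c_i(\tau):=-1+\frac3{p_i}\cos(\tau+\phi_i).$$
The cosines sum to zero, so $\bar f=-x$. Put $h_i:=\frac12\arcsin(2\varepsilon/D_i)$, and take $\varepsilon$ so small that $h_i<\min\{\pi/4,2\pi/N\}$. On every link choose $\varepsilon d_{ij}\in(0,2\pi)$ congruent to $\phi_j-\phi_i-h_i$ modulo $2\pi$.

Let $\psi$ be the $2\pi$-periodic $C^1$ function that equals $\cos^22\sigma$ for $|\sigma|\le\pi/4$ and vanishes on the rest of $[-\pi,\pi]$. Put $\lambda:=e^{-2\pi\varepsilon^2}$. For all $\sigma$,
$$\lambda\psi(\sigma+h_i)\ge(2\cos2h_i-\lambda^{-1})\psi(\sigma)+\frac{\varepsilon}{D_i}\psi'(\sigma).$$
Where $\psi(\sigma)=0$, this holds because $\psi'(\sigma)=0$ too. For $|\sigma|<\pi/4$, it is the inequality $\lambda w_+^2\ge2vw-v^2/\lambda$ with $v=\cos2\sigma\ge0$ and $w=\cos(2\sigma+2h_i)$.

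Set $y_i(t):=e^{\varepsilon^3t}\psi(\varepsilon t+\phi_i)$ and write $\sigma=\varepsilon t+\phi_i$. Since $e^{-\varepsilon^3d_{ij}}\ge\lambda$,
$$\begin{aligned}e^{-\varepsilon^3t}(\mathcal Ly)_i&\le(\varepsilon^3+D_i)\psi(\sigma)+\varepsilon\psi'(\sigma)-D_i\lambda\psi(\sigma+h_i)\\&\le\big[\varepsilon^3+D_i(1+\lambda^{-1}-2\cos2h_i)\big]\psi(\sigma).\end{aligned}$$
The bracket is $O(\varepsilon^2)$, while $c_i(\varepsilon t)\ge3/\sqrt2-1>1$ wherever $\psi(\sigma)>0$. So $(\mathcal Ly)_i\le\varepsilon c_i(\varepsilon t)y_i$ for small $\varepsilon$. Also $y_i\le1$ for $t\le0$. Lemma 1(a), applied to $y-x$, gives $x_i\ge y_i$, and $y_i$ is unbounded. ∎

### C. A Rotating Wave

Take two agents in $\mathbb R^2=\mathbb C$ with $a_{12}=a_{21}=1$ and a common smooth vector field $f$. Choose $f$ to have an exponentially stable periodic orbit that passes through the origin and lies in $\{|x|<1/2\}$, and to satisfy $f(x)=x$ for $|x|\ge1$. Let $K$ be the closed unit disc, and let $K_0$ be a small closed disc about the origin.

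For $\varepsilon\le1$, put $\nu:=\sqrt{2\varepsilon-\varepsilon^2}\ge\sqrt\varepsilon$. Then $|1-\varepsilon+\iota\nu|=1$, so some $d\in[0,2\pi/\sqrt\varepsilon]$ satisfies $e^{-\iota\nu d}=1-\varepsilon+\iota\nu$. With both delays equal to $d$, the functions $x_1=x_2=e^{\iota\nu t}$ solve (1).

Evaluating (8) gives $|z(0)|=\varepsilon/(\nu\ell)\le\sqrt\varepsilon$, so $z(0)\in K_0$ for small $\varepsilon$. Yet the solution stays at distance at least $1/2$ from the orbit. Thus the conclusion of Theorem 4 fails for arbitrarily small $\varepsilon$ with $\varepsilon d^2\le4\pi^2$.

### D. Two Clock Rates

*Slowly varying delays.* Let $d_{ij}(t)=\hat d_{ij}(\varepsilon t)$ with fixed Lipschitz functions $\hat d_{ij}:\mathbb R\to[0,d]$. Define $m(t)=1/(1+A(t))$ and $b(t)$ by the formulas in the proof of Lemma 2, using the current delays. Both have Lipschitz constant $O(\varepsilon)$, so $\mathcal L\theta=\mathbf 1+O(\varepsilon)$. Hence $1/(1+A(t))$ is a clock rate with lag independent of $\varepsilon$.

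*Sampled communication.* Let $D_i=D$ for all $i$, and let $d_{ij}(t)=t-kd$ on $[kd,(k+1)d)$, where $d>0$. The solution of $\mathcal L\theta=\mathbf 1$ with zero history satisfies $\theta_i(t)=\theta_i(kd)+(1-e^{-D(t-kd)})/D$ on this interval. So
$$m=\frac{1-e^{-Dd}}{Dd}$$
is an exact clock rate with lag $1+1/D$ for every $d$. Inserting the mean delay $d/2$ into (2) would overestimate this rate by a factor that tends to two as $d\to\infty$.

## V. Proof of Theorem 1

We use one argument when $\varepsilon\ell^2$ is small and another when it is not. The second also proves Theorem 3(b). The lemmas are proved in Appendix I.

### A. Useful Lemmas

A *signal* is a tuple $u=(u_1,\dots,u_N)$ that is continuous on $[t_0-d,t_1)$ and locally absolutely continuous on $[t_0,t_1)$. Its *history* is its restriction to $[t_0-d,t_0]$. Similarly to [1], we measure disagreement by the seminorm
$$E(u,t):=\max\{\|u_i(r)-u_j(r')\|:\ 1\le i,j\le N,\ r,r'\in[t-d,t]\}.$$
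If $V_i=\|u_i\|^2$, expanding the square gives
$$(\mathcal LV)_i=2\langle u_i,(\mathcal Lu)_i\rangle-\sum_ja_{ij}\|\Delta_{ij}u\|^2.\tag{9}$$

**Lemma 1.** Let the delays be measurable with values in $[0,d]$.

(a) If a scalar signal has nonpositive history and $(\mathcal Lu)_i\le c_i(t)u_i$ with bounded $c_i$, then $u\le0$.

(b) Let a nonnegative scalar signal satisfy $(\mathcal LV)_i\le-c(V_i-q)$ with constants $c>0$ and $q\ge0$. Then $V_i$ never exceeds the larger of $q$ and the maximum of the history. If $t_1=\infty$, then $\limsup_{t\to\infty}V_i(t)\le q$.

(c) If $\mathcal Lv=0$, then every $v_i(t)$ lies in the convex hull of the values of the history.

We call constant delays *normalized* if $d=\max_{i,j}d_{ij}$. Assumption 2 is in force in the remaining lemmas.

**Lemma 2.** For normalized constant delays, $m=1/(1+A)$ is an exact clock rate with a lag $\Gamma_0$ that depends only on the graph.

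**Lemma 3.** Let $m,b,\Gamma$ be as in Definition 1. Let $g:[-d,\infty)\to\mathbb R^n$ have Lipschitz constant $\sigma/\ell$ and satisfy $\|g\|\le B$. Let $\tilde g$ be measurable with $\|\tilde g-g\|\le\sigma$. Then $q_i(t):=\int_0^tm\tilde g+b_i(t)g(t)$ satisfies
$$\|(\mathcal Lq)_i-g\|\le\Gamma\big((2+3D)\sigma+\varepsilon B\big)\qquad\text{for }t\ge0 .$$

**Lemma 4.** There are $c_1,c_2>0$, depending only on the graph, such that the following holds for normalized constant delays and $T:=c_1\ell^3$. If $\|(\mathcal Lu)_i\|\le\eta$ on $[t_0,t]$ for all $i$, and $t\le t_0+T$, then
$$E(u,t)\le E(u,t_0)+c_2\ell^2\eta .$$
If $t=t_0+T$, the term $E(u,t_0)$ may be replaced by $\frac12E(u,t_0)$.

Given a radius $R$, write $B:=B_R$ and $\omega:=\omega_R(\varepsilon\ell)$. From now on, $C$ denotes constants that may depend on the data and $R$, but not on $\varepsilon$, $d$, the delays, $\omega$, or $\Gamma$. Set $f_i(\tau,\cdot):=f_i(0,\cdot)$ for $\tau<0$, and define the moving average
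$$F_i(t,x):=\frac1\ell\int_{t-\ell}^tf_i(\varepsilon r,x)\,dr .$$
For $\|x\|,\|x'\|\le R$, we have $\|F_i(t,x)\|\le B$ and
$$\|F_i(t,x)-f_i(\varepsilon t,x)\|\le\omega,\qquad\|F_i(t,x)-F_i(t',x')\|\le\frac\omega\ell|t-t'|+B\|x-x'\|.\tag{10}$$

**Lemma 5.** Under Assumptions 1 and 2, for each $R$ there is $c_0\in(0,1]$, depending only on the graph and $B_R$, with the following property. Let the delays be constant and normalized, with $\varepsilon\ell^2\le c_0$. If a solution of (1) satisfies $\|x_i\|\le R$ on $[-d,t_1)$ for all $i$, then
$$E(x,t)\le3E(x,0)\,(3/4)^{t/T}+C\delta,\qquad0\le t<t_1.$$

We also record the properties of $z$ for constant delays, with $m=1/(1+A)$. Formula (8) is a convex combination of values of $x$ on $[t-d,t]$. Differentiating it and using $p^\top L=0$ gives $\dot z=\varepsilon m\sum_ip_if_i(\varepsilon t,x_i)$. Hence, while the solution remains in the ball of radius $R$,
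$$\|x_i-z\|\le E(x,t),\qquad\dot z=\varepsilon m\big(\bar f(\varepsilon t,z)+w\big),\qquad\|w(t)\|\le B\,E(x,t).\tag{11}$$

### B. Key Steps and Estimates

The substitution $x_i\mapsto H^{1/2}x_i$ preserves the form of (1) and changes norms and radii by fixed factors. We may therefore assume $H=I$.

Choose $R_0\ge\max\{1,2B_1/\gamma\}$ such that the closed ball of radius $R_0$ contains $K$, and put $R:=8R_0$. Since $\langle s,\bar f(\tau,s)\rangle\le-\frac\gamma2\|s\|^2+B_1\|s\|$, this ball is forward invariant for (2) and (7). By Assumption 3 and $\int_0^\infty m=\infty$, any two solutions of either equation approach each other, so we may choose $s$ freely. Let $t_1\le\infty$ be the first time at which some $\|x_i\|$ reaches $R$.

**Step 1: Removing the heterogeneity.** In this step and the next, the delays are measurable, and $m$, $b$, $\Gamma$, $\zeta$ are as in Definition 1 and Theorem 3(b). Note that $\varepsilon\le\Gamma\varepsilon\le\zeta$ and $\omega\le\zeta$.

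Let $s$ solve (7) with $s(-d)=0$. Then $\|s\|\le R_0$ and $\|\dot s\|\le\varepsilon\Gamma B/\ell$. Put
$$g(t):=\bar F(t,s(t)),\qquad y_i:=s+\varepsilon b_ig .$$
Apply Lemma 3 with $\tilde g(t)=\bar f(\varepsilon t,s(t))$ and $\sigma=\omega+\varepsilon\Gamma B^2$. Since $y_i=s(0)+\varepsilon q_i$,
$$\|(\mathcal Ly)_i-\varepsilon\bar f(\varepsilon t,s)\|\le C\varepsilon\zeta.\tag{12}$$

Next define the corrector $h_i(t,x):=\sum_jG_{ij}F_j(t,x)$, and put $\eta_i(t):=h_i(t,x_i(t))$ on $[-d,t_1)$. By (4),
$$(\mathcal L\eta)_i=(F_i-\bar F)(t,x_i)+\dot\eta_i+\sum_ja_{ij}\big[h_j(t,x_i(t))-h_j(t-d_{ij},x_j(t-d_{ij}))\big].$$
Let $X_i:=\sum_ja_{ij}\|\Delta_{ij}x\|$, so that $\|\dot x_i\|\le\varepsilon B+X_i$. Then (10) gives
$$\|(\mathcal L\eta)_i-(f_i-\bar f)(\varepsilon t,x_i)\|\le C(\omega+\varepsilon+X_i).\tag{13}$$

The corrected error $e_i:=x_i-\varepsilon\eta_i-y_i$ satisfies
$$\|e_i-(x_i-s)\|\le C\Gamma\varepsilon\le C\zeta\qquad\text{on }[-d,t_1).\tag{14}$$
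Let $Y_i:=\sum_ja_{ij}\|\Delta_{ij}e\|$. Over one delay window, $s$ moves by at most $\varepsilon\Gamma B$. Together with (14), this gives $X_i\le Y_i+C\zeta$. From (1), (12), and (13),
$$(\mathcal Le)_i=\varepsilon\big[\bar f(\varepsilon t,x_i)-\bar f(\varepsilon t,s)\big]+\varepsilon\rho_i,\qquad\|\rho_i\|\le C(\zeta+Y_i).\tag{15}$$

**Step 2: A maximum principle.** The quantity $Y_i$ need not be small, but the negative term in (9) absorbs it. By Assumption 3, (14), and Young's inequality,
$$2\langle e_i,\bar f(\varepsilon t,x_i)-\bar f(\varepsilon t,s)\rangle\le-\gamma\|x_i-s\|^2+C\zeta\|x_i-s\|\le-\frac\gamma4\|e_i\|^2+C\zeta^2 .$$
By Cauchy–Schwarz, $\sum_ja_{ij}\|\Delta_{ij}e\|^2\ge Y_i^2/D$. So for $V_i:=\|e_i\|^2$, (9) and (15) give
$$(\mathcal LV)_i\le-\frac{\varepsilon\gamma}4V_i+C\varepsilon\zeta^2+C\varepsilon\sqrt{V_i}\,(\zeta+Y_i)-\frac{Y_i^2}D .$$
Two further uses of Young's inequality give
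$$C\varepsilon\zeta\sqrt{V_i}\le\frac{\varepsilon\gamma}{16}V_i+C'\varepsilon\zeta^2,\qquad C\varepsilon Y_i\sqrt{V_i}-\frac{Y_i^2}D\le C'\varepsilon^2V_i .$$
Choose $\zeta^*$ so small that $C'\zeta^*\le\gamma/16$. Since $\varepsilon\le\zeta^*$,
$$(\mathcal LV)_i\le-\frac{\varepsilon\gamma}8\big(V_i-C\zeta^2\big)\qquad\text{on }[0,t_1).$$

On $[-d,0]$ we have $\|e_i\|\le2R_0+C\zeta$. Lemma 1(b) and (14) then give $\|x_i\|\le3R_0+C\zeta\le4R_0$ on $[0,t_1)$, after decreasing $\zeta^*$ if necessary. Hence $t_1=\infty$. The second part of Lemma 1(b) and (14) yield
$$\limsup_{t\to\infty}\|x_i-s\|\le C\zeta.\tag{16}$$
This proves Theorem 3(b).

**Step 3: Constant delays with small $\varepsilon\ell^2$.** Now let the delays be constant. Since $\delta$ is nondecreasing in $d$, we may assume that they are normalized. Suppose $\varepsilon\ell^2\le c_*$, where $c_*\in(0,c_0]$ is chosen below. Then $\delta\le C\varepsilon\ell^2$, and Lemma 2 gives $\varepsilon mT\le C\varepsilon\ell^2$.

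Let $s$ solve (2) with $s(0)=z(0)$, so that $\|s\|\le R_0$. By (11) and Assumption 3,
$$\|z(t)-s(t)\|\le\varepsilon mB\int_0^te^{-\varepsilon m\gamma(t-r)/2}E(x,r)\,dr,\qquad t<t_1.\tag{17}$$
By Lemma 5 and $E(x,0)\le2R_0$, the right-hand side is at most $C(\varepsilon mT+\delta)\le C\varepsilon\ell^2$. Therefore
$$\|x_i\|\le\|s\|+\|z-s\|+E(x,t)\le7R_0+C\varepsilon\ell^2 .$$
Fix $c_*$ so that the last term is at most $R_0/2$. Then $t_1=\infty$. Lemma 5 gives $\limsup_{t\to\infty}E(x,t)\le C\delta$, and (11) and (17) give $\limsup_{t\to\infty}\|x_i-s\|\le C\delta$.

**Step 4: The remaining constant delays.** If $\varepsilon\ell^2>c_*$, then $\delta\ge c_*(\varepsilon+\omega)$. For the clock rate of Lemma 2, this gives $\zeta\le\Gamma_0^2\delta/c_*$. With $\delta^*:=c_*\zeta^*/\Gamma_0^2$, estimate (16) applies and bounds the error by $C\delta$. Theorem 1 follows. ∎

## VI. Conclusion

On a fixed strongly connected graph with constant delays and contractive blended dynamics, (5) is the worst-case order of the tracking error whenever it is small. The cost of a delay is governed by how much the vector fields change during that delay. For agents that are Lipschitz in time, strong coupling tolerates a fixed physical delay at all large gains. Bounded time-varying delays change only the clock of the blended dynamics, and stable limit cycles persist under constant delays when $\varepsilon(1+d)^2$ is small.

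We have not determined the best dependence of the constants on the graph, or the sharp error under time-varying delays. Graphs that merely contain a spanning tree are not covered.

## Appendix I. Proof of Lemmas

### A. Proof of Lemma 1

(a) Let $\mu(t):=\max\{(u_i(r))_+:1\le i\le N,\ t_0-d\le r\le t\}$ and $c:=D+\sup_{i,t}|c_i(t)|$. Almost everywhere, $\frac{d}{dt}(u_i)_+\le c\mu$. Hence $\mu(t)\le c\int_{t_0}^t\mu$, and Gronwall's inequality gives $\mu=0$.

(b) For the first claim, apply (a) to $V$ minus the stated bound. For the second, let $\Lambda:=\max_i\limsup_{t\to\infty}V_i(t)$, which is finite. From
$$\dot V_i\le-(D_i+c)V_i+cq+\sum_ja_{ij}V_j(t-d_{ij})$$
we get $\limsup_{t\to\infty}V_i\le(D_i\Lambda+cq)/(D_i+c)$. Choosing $i$ that attains $\Lambda$ gives $\Lambda\le q$.

(c) For each vector $\xi$, apply (a) to $\langle\xi,v_i\rangle$ minus its maximum over the history and over $i$. ∎

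### B. Proof of Lemma 2

Put $\kappa_i:=m(1+\sum_ja_{ij}d_{ij})$. Then $p^\top\kappa=1$, so $0<\kappa_i\le1/p_i$. Hence $b:=-G\kappa$ is bounded in terms of the graph. By (4), $Lb=\mathbf 1-\kappa$, so $\theta_i=mt+b_i$ satisfies $\mathcal L\theta=\kappa+Lb=\mathbf 1$. Normalization gives $A\ge d\min\{p_ia_{ij}:a_{ij}>0\}$, so $m\ell$ is also bounded in terms of the graph. ∎

### C. Proof of Lemma 3

A direct computation gives
$$\begin{aligned}(\mathcal Lq)_i-(\mathcal L\theta)_i\,g(t)={}&m(\tilde g-g)+b_i\dot g+\sum_ja_{ij}\int_{t-d_{ij}}^tm(r)\big(\tilde g(r)-g(t)\big)dr\\&+\sum_ja_{ij}\,b_j(t-d_{ij})\big(g(t)-g(t-d_{ij})\big).\end{aligned}$$
The four terms have norms at most $\Gamma\sigma$, $\Gamma\sigma$, $2D\Gamma\sigma$, and $D\Gamma\sigma$. Finally, $\|(\mathcal L\theta)_ig-g\|\le\Gamma\varepsilon B$. ∎

### D. Proof of Lemma 4

In this proof, $C$ depends only on the graph. Take $t_0=0$ and write $u=v+w$, where $\mathcal Lv=0$ and $w$ has zero history. Put $E_0:=E(u,0)$.

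*The forced part.* Let $\theta$ be the clock of Lemma 2. On $[-d,0]$ we have $\theta_i+2\Gamma_0\ge0$. For each unit vector $\xi$, Lemma 1(a) gives $\langle\xi,w_i\rangle\le\eta(\theta_i+2\Gamma_0)$. Hence $\|w_i\|\le\eta\Gamma_0(3+c_1\ell^2)$ up to time $t\le T$. Thus $E(w,t)\le c_2\ell^2\eta$ with $c_2:=2\Gamma_0(3+c_1)$.

*The free part.* By Lemma 1(c), $E(v,t)\le E_0$. It remains to choose $c_1$ so that $E(v,T)\le E_0/2$.

After subtracting a constant vector, we have $\|v_i\|\le E_0$ at all times. The derivative $\dot v$ is continuous on $[0,\infty)$, with $\|\dot v_i\|\le2DE_0$. Since the delays are constant, $\dot v$ is $C^1$ on $[d,\infty)$ and satisfies $\mathcal L\dot v=0$ there.

Let $\chi(t):=2+t/\ell$, $P_i:=\chi\|\dot v_i\|^2$, and $Q_i:=\|v_i\|^2$. For $t\ge d$, (9) gives
$$(\mathcal LP)_i=-\chi\sum_ja_{ij}\|\Delta_{ij}\dot v\|^2+\frac{\|\dot v_i\|^2}\ell+\sum_ja_{ij}\frac{d_{ij}}\ell\|\dot v_j(t-d_{ij})\|^2\le(1+2D)\|\dot v_i\|^2 .$$
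Here we used $\chi\ge2$ and $\|\dot v_j(t-d_{ij})\|^2\le2\|\dot v_i\|^2+2\|\Delta_{ij}\dot v\|^2$. Since $\dot v_i=\sum_ja_{ij}\Delta_{ij}v$, (9) and Cauchy–Schwarz also give $(\mathcal LQ)_i\le-\|\dot v_i\|^2/D$.

Therefore $W:=P+D(1+2D)Q$ satisfies $\mathcal LW\le0$ on $[d,\infty)$. On $[0,d]$ we have $W_i\le CE_0^2$, and by Lemma 1(a) this bound persists. Hence
$$\|\dot v_i(t)\|\le CE_0\sqrt{\ell/t},\qquad t>0 .$$

If $c_1\ge2$, then $T-d\ge T/2$, so $\|\dot v_i\|\le CE_0/(\ell\sqrt{c_1})$ on $[T-d,T]$. Each $v_i$ therefore varies by at most $CE_0/\sqrt{c_1}$ on this interval. The same type of bound holds for
$$(Lv(T))_i=-\dot v_i(T)+\sum_ja_{ij}\big(v_j(T-d_{ij})-v_j(T)\big),$$
and, by (4), for $v_i(T)-\bar v(T)=(GLv(T))_i$. Thus $E(v,T)\le CE_0/\sqrt{c_1}$, which is at most $E_0/2$ for large $c_1$. ∎

### E. Proof of Lemma 5

Use the clock of Lemma 2, and put $\sigma:=\omega+\varepsilon$. Extend $z$ by $z(t):=z(0)$ for $t<0$. Then $\|z\|\le R$ and $\|\dot z\|\le\varepsilon\Gamma_0B/\ell$. By (10), the function $g_i(t):=F_i(t,z(t))$ is bounded by $B$ and has Lipschitz constant $C\sigma/\ell$. Define
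$$q_i(t):=\int_0^tm\bar g+b_i\bar g(t)+(Gg(t))_i .$$
By (4) and the Lipschitz bound, $\|(\mathcal L(Gg))_i-(g_i-\bar g)\|\le C\sigma$. Lemma 3, whose proof is pointwise in $t$, handles the other two terms. Thus
$$\|(\mathcal Lq)_i-g_i\|\le C\sigma,\qquad E(q,t)\le C .$$

Let $u:=x-\varepsilon q$. Then $|E(u,t)-E(x,t)|\le C\varepsilon$. By (10) and (11), $\|f_i(\varepsilon t,x_i)-g_i\|\le\omega+BE(x,t)$. Hence, for a constant $C_1$ depending only on the graph and $B$,
$$\|(\mathcal Lu)_i\|\le C_1\varepsilon\big(\sigma+E(u,t)\big).$$

Choose $c_0\le1$ so that $\kappa:=c_2C_1\varepsilon\ell^2\le1/8$. For $kT<t_1$, let $E_k:=E(u,kT)$. Let $E_k^*$ be the supremum of $E(u,t)$ over $[kT,(k+1)T]\cap[0,t_1)$, which is finite. Lemma 4 gives $E_k^*\le E_k+\kappa(\sigma+E_k^*)$, so $E_k^*\le2E_k+2\kappa\sigma$. If $(k+1)T<t_1$, it also gives
$$E_{k+1}\le\tfrac12E_k+\kappa(\sigma+E_k^*)\le\tfrac34E_k+2\kappa\sigma .$$
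It follows that $E_k\le(3/4)^kE_0+8\kappa\sigma$, and so
$$E(u,t)\le\tfrac83(3/4)^{t/T}E_0+18\kappa\sigma .$$
Since $\varepsilon\ell^2\le1$, we have $\kappa\sigma\le C\delta$. Returning from $u$ to $x$ costs at most $C\varepsilon\le C\delta$. ∎

## Appendix II. Proof of Theorems 3 and 4

### A. Existence of a Clock

Theorem 3(b) was proved in Section V-B. For part (a), we first give a standard contraction estimate (cf. [5], [6]) with explicit constants.

Let $v$ be scalar, with $\mathcal Lv=0$ for $t\ge t_0$ and history in $[0,1]$. Replacing $v$ by $1-v$ if needed, assume $v_1(t_0)\ge1/2$. By Lemma 1, $0\le v_i\le1$. The functions $y_i:=e^{D(t-t_0)}v_i$ satisfy
$$\dot y_i\ge\sum_ja_{ij}y_j(t-d_{ij})\ge0 .$$
So if $y_j\ge\alpha$ from a time $t'\ge t_0$ on, then $y_i\ge a_{ij}\alpha$ from time $t'+\ell$ on. Let $\underline a$ be the minimum of $1$ and the positive weights. By strong connectivity, all $y_i\ge\underline a^{N-1}/2$ from time $t_0+(N-1)\ell$ on. Consequently, by rescaling, every scalar solution satisfies
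$$E(v,t_0+N\ell)\le(1-\mu)E(v,t_0),\qquad\mu:=\tfrac12\underline a^{N-1}e^{-DN\ell}.$$

Now let $\theta$ solve $\mathcal L\theta=\mathbf 1$ with zero history. From any time $t_0\ge0$, it is the sum of a solution of $\mathcal Lv=0$ and a forced part with zero history. By Lemma 1(a), applied with the comparison functions $0$ and $(t-t_0)_+$, the forced part lies in $[0,t-t_0]$. Iterating over intervals of length $N\ell$ gives
$$E(\theta,t)\le\Gamma:=2N\ell/\mu,\qquad t\ge0 .$$

Let $M(t):=\max\{\theta_i(r):1\le i\le N,\ -d\le r\le t\}$. The same decomposition and Lemma 1(c) show that, for $t\ge t_0\ge0$ and all $i,j$,
$$\theta_j(t_0)-\Gamma\le\theta_i(t)\le M(t_0)+t-t_0 .$$
Thus the nondecreasing function $M$ is $1$-Lipschitz, and $0\le M-\theta_i\le\Gamma$. Lemma 1(a) also gives $\theta_i(t)\ge t/(1+Dd)$, so $M(t)\to\infty$. Hence $m:=\dot M$, with $b_i:=\theta_i-M$, is an exact clock rate with lag $\Gamma\le e^{c\ell}$. ∎

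### B. Limit Cycles

We may assume that the delays are normalized. Here $\omega=0$ and $\delta=\varepsilon$, and constants may also depend on the $f_i$ and $K_0$. Let $\Phi_\sigma$ be the flow of $\bar f$, and let $\varrho(y)$ be the distance from $y$ to $\mathcal C$.

Choose $U:=\{y:\varrho(y)\le\rho\}$, with $\rho>0$, inside the region of exponential stability. Compact subsets of the basin are attracted uniformly, so there is $\sigma_0>0$ such that
$$\varrho(\Phi_{\sigma_0}y)\le\tfrac12\min\{\rho,\varrho(y)\},\qquad y\in K_0\cup U .$$
Choose $R_0\ge1$ so that the ball of radius $R_0$ contains $K$ and all forward orbits starting in $K_0\cup U$. Put $R:=8R_0$, define $t_1$ as in Section V-B, and let $T_0:=\sigma_0/(\varepsilon m)$ with $m=1/(1+A)$. Take $c\le c_0$.

Suppose $kT_0<t_1$ and $z_k:=z(kT_0)\in K_0\cup U$. For $t\in[kT_0,(k+1)T_0]$ with $t<t_1$, (11), Gronwall's inequality, and Lemma 5 give
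$$\begin{aligned}\|z(t)-\Phi_{\varepsilon m(t-kT_0)}z_k\|&\le e^{B\sigma_0}\varepsilon mB\int_{kT_0}^tE(x,r)\,dr\\&\le\alpha_k:=C\big(\varepsilon\ell^2(3/4)^{kT_0/T}+\varepsilon\big).\end{aligned}\tag{18}$$
For small $c$, we have $\alpha_k\le\rho/2$ and $\|x_i(t)\|\le7R_0+C\varepsilon\ell^2\le\frac{15}2R_0$ on this interval. So $t_1>(k+1)T_0$ and $z_{k+1}\in U$.

By induction, $t_1=\infty$ and $\varrho(z_{k+1})\le\frac12\varrho(z_k)+\alpha_k$ for all $k$. Together with (18), exponential stability, and Lemma 5, this gives
$$\limsup_{t\to\infty}\varrho(z(t))\le C\varepsilon,\qquad\limsup_{t\to\infty}E(x,t)\le C\varepsilon.\tag{19}$$

The orbit $\mathcal C$ is a compact embedded $C^3$ curve. On a fixed neighborhood of it, the nearest-point map has the form $y\mapsto\xi(\Psi(y))$, where $\Psi$ is $C^2$ with values in $\mathbb R$ modulo the minimal period. Differentiating $\Psi(\xi(\sigma))=\sigma$ gives $\langle\nabla\Psi,\bar f\rangle=1$ on $\mathcal C$.

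For small $c$, (19) shows that $z(t)$ eventually stays in a fixed compact part of this neighborhood. Let $\varphi(t)$ be a real lift of $\Psi(z(t))$. By (11),
$$\|x_i-\xi(\varphi)\|\le E(x,t)+\varrho(z),\qquad\Big|\frac{\dot\varphi}{\varepsilon m}-1\Big|=\big|\langle\nabla\Psi(z),\bar f(z)+w\rangle-1\big|\le C\big(\varrho(z)+E(x,t)\big).$$
Both claims of Theorem 4 now follow from (19). ∎
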